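# A Second-Order Flow Reaching Constant and Lamellar Ginzburg–Landau States in Nearly $1/\varepsilon$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order flows are observed to reach stationary points of the Ginzburg–Landau energy faster than gradient flows when the interface width $\varepsilon$ is small. In this paper, we prove a nearly quadratic speed-up for an explicit heavy-ball scheme on a flat torus, equipped with spectral filters and a velocity limiter. The scheme reduces the maximum norm of the Euler–Lagrange residual below any fixed power of $\varepsilon$ in $O(\varepsilon^{-1}\log^{27}(1/\varepsilon))$ iterations. This holds in two dimensions for well-prepared data with an arbitrary smooth interface, and in every dimension $d\ge2$ for data whose energy concentrates in finitely many disjoint balls. In both cases the energy, amplitude and rescaled slope of the data are bounded. The count covers the whole computation, including the passage through singularities. Gradient schemes with sufficient decrease need at least of order $\varepsilon^{-2}$ iterations to move an interface a fixed distance, and every method with bounded energy along its steps needs at least of order $\varepsilon^{-1}$.

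**Key words.** second-order flow, heavy-ball method, iteration complexity, stationary point, Ginzburg–Landau energy, mean curvature flow

**MSC codes.** 65K10, 65M12, 35L71, 53E10

## 1. Introduction

Equilibria of two-phase systems are commonly computed by minimizing the Ginzburg–Landau (GL) energy
$$
E(u)=\int_\Omega\Big(\frac\varepsilon2|\nabla u|^2+\frac1\varepsilon W(u)\Big)dx,\qquad W(u)=\frac14(1-u^2)^2 .
$$
Here $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and $\varepsilon$ is the interface width. We write $f=W'$. A computation stops when the chemical potential $\mu(u)=-\Delta u+\varepsilon^{-2}f(u)$ is small.

The classical approach discretizes the gradient flow $\partial_tu=-\mu$. Explicit treatment of $f$ restricts the time step to order $\varepsilon^2$. Convex splitting lifts this restriction, but its effective step remains of the same order [9].

Second-order flows
$$
\partial_{tt}u+\eta\,\partial_tu=-\mu \tag{1.1}
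$$
were proposed as a faster alternative in [1, 6, 7]. Chen, Liu, Xie, and Yuan [7] report that the advantage of their SF-SAV-E scheme over its gradient counterpart grows as $\varepsilon$ decreases. The theory in [6, 7] gives subsequential convergence for fixed $\varepsilon$, with no iteration count. Akande et al. [1] derive a formal sharp-interface limit and ask whether momentum provably helps. Rigorous limits for related continuous equations are obtained in [10, 16].

General optimization theory does not settle this question. Accelerated nonconvex bounds [5] involve Lipschitz constants of higher derivatives, which blow up as $\varepsilon\to0$. The heavy-ball method [20] need not accelerate even on strongly convex functions [11], and the positive result of [23] assumes strong convexity. For the GL energy, interfaces must first travel many times their own width and may become singular. The iterates must then settle down far below the scale that a sharp-interface limit can detect.

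This paper treats both stages for an explicit heavy-ball discretization of (1.1). The main result, Theorem 3.7, gives for every fixed $k$ an iterate with
$$
\|\mu(u^n)\|_{L^\infty}\le\varepsilon^k,\qquad n\le C\varepsilon^{-1}\log^{27}(1/\varepsilon).
$$
It applies to data with bounded energy, amplitude and rescaled slope in two situations: $d=2$ with well-prepared data for any smooth interface, and any $d\ge2$ with energy concentrated in finitely many disjoint balls. The key step is an energy–dissipation inequality near constant and lamellar states. Its constant and its neighborhood of validity are independent of $\varepsilon$, and it holds down to any power of $\varepsilon$.

The result is asymptotic, and the power of the logarithm is not optimized. It does not concern SF-SAV-E itself, and it does not cover trajectories that end at unstable or multiple interfaces.

Several ideas are borrowed. The modified energy is in the spirit of backward error analysis [13]. We use a quantitative form of Modica's inequality [18], a monotonicity formula as in [14, 15], and the argument of Allard's constancy lemma [2]. Related excess estimates for exact stationary solutions are due to Wang [22], and a one-dimensional energy–dissipation inequality appears in [19].

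The paper proceeds as follows. Section 2 introduces the scheme and its balance laws. Section 3 proves the complexity bound, Section 4 gives lower bounds, and Section 5 concludes. Three technical proofs are deferred to the appendices.

## 2. A heavy-ball algorithm for second-order flows

In this section, we define the scheme and show that it nearly satisfies the local energy and momentum balances of (1.1). The errors are bounded by the dissipation, which is what Section 3 requires.

### 2.1. Scaling and notation

Put $D=\varepsilon\nabla$ and $D^2=\varepsilon^2\Delta$. Integrals without a differential are taken with respect to $dx/\varepsilon$, or $dx\,dt/\varepsilon$ for double integrals. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ refer to $L^2(dx/\varepsilon)$ and $L^1(dx/\varepsilon)$. We set $\|w\|_{H^1}^2=\|w\|^2+\|Dw\|^2$, with dual norm $\|\cdot\|_{H^{-1}}$. The norm $\|\cdot\|_{L^1}$ refers to $dx$.

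Let $b(u)=(1-u^2)/\sqrt2$, so that $W=b^2/2$. Define
$$
\Phi(u)=\int_0^ub(a)\,da,\qquad \sigma=2\Phi(1),\qquad q(y)=\tanh(y/\sqrt2),
$$
$$
e=\tfrac12|Du|^2+W(u),\quad \xi=\tfrac12|Du|^2-W(u),\quad S=eI-Du\otimes Du,\quad R=\varepsilon^2\mu .
$$

With $\lambda=\log(1/\varepsilon)$, we take the time step $\tau=\varepsilon\lambda^{-10}$ and the damping $\eta=\lambda^{16}$. The remaining parameters are
$$
\Lambda=\lambda^2,\quad \omega=\lambda^{-2},\quad\rho=\lambda^{-6},\quad s=\frac{\tau^2}{\varepsilon^2}=\lambda^{-20},\quad \gamma=\tau\eta=\frac\varepsilon\rho,\quad h=\frac\tau\eta=\varepsilon s\rho .
$$
From now on $t$ denotes the slow time, in which one step has length $h=\varepsilon\lambda^{-26}$, and $t_n=nh$.

The Fourier mode $e^{2\pi i\mathbf k\cdot x}$ has *frequency* $\kappa=2\pi\varepsilon|\mathbf k|$. Fix a smooth $j:[0,\infty)\to[0,1]$ with $j=1$ on $[0,1]$, $j=0$ on $[2,\infty)$, and $\sqrt{1-j^2}$ smooth. Let $J$ and $K$ have symbols $j(\kappa/\Lambda)$ and $j(\kappa/2\Lambda)$, and let $B=(I-K^2)^{1/2}$. Then $BJ=0$.

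These operators are uniformly bounded on all Lebesgue spaces. Their commutators with a Lipschitz function $\phi$ have $L^2$ operator norm at most $C\varepsilon\Lambda^{-1}\|\nabla\phi\|_\infty$. Let $\mathcal P_\varepsilon$ be the space of real trigonometric polynomials of frequency at most $4\Lambda$. By Bernstein's inequality, $D$ has norm $O(\Lambda)$ on $\mathcal P_\varepsilon$.

Throughout, $k\ge2$ is fixed and $\varepsilon$ is small. Constants in $\lesssim$ may depend on $d$, $j$, $k$, the bound $M$ below and the limiting geometry, but not on $\varepsilon$. We write $O(\varepsilon^\infty)$ for quantities smaller than every power of $\varepsilon$.

### 2.2. The scheme and uniform bounds

Let $\operatorname{cl}$ denote pointwise truncation to $[-s/\rho,s/\rho]$. Starting from $z^0=0$, the scheme is
$$
\begin{aligned}
&z^{n+1}=z^n-G^n-s\,g^n,\qquad u^{n+1}=u^n+z^{n+1},\\
&g^n=-D^2u^n+Jf(Ju^n),\qquad G^n=\gamma z^n+\rho\big(z^n-K\operatorname{cl}(Kz^n)\big).
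\end{aligned}\tag{2.1}
$$
The velocity is $v^n=z^n/\tau$. Without the filter $J$ and the last term of $G^n$, this is the heavy-ball discretization of (1.1). That last term damps only the highest frequencies and the largest velocities. Each step uses one gradient evaluation and stays in $\mathcal P_\varepsilon$. Fourier coefficients are taken exactly; quadrature errors are not considered.

**Assumption 2.1 (Admissible data).** We have $u^0\in\mathcal P_\varepsilon$ and $\|u^0\|_\infty+\|Du^0\|_\infty+E(u^0)\le M$.

Write $G^n=Lz^n+\rho KF^n$, where $L=\gamma+\rho B^2$ and $F^n=Kz^n-\operatorname{cl}(Kz^n)$. Define the dissipation by
$$
h\nu^n=\frac{\gamma(z^n)^2+\rho(Bz^n)^2+\rho(F^n)^2}{s}+|F^n|,\qquad \mathcal D^n=h\int\nu^n=\frac{\langle G^n,z^n\rangle}{s}.
$$
The rescaled velocity $V^n=\varepsilon z^n/h$ satisfies $(V^n)^2\le\nu^n$. Every sequence is extended to continuous time by using its $n$th term on $(t_{n-1},t_n]$. For an interval $I\subset[0,3/\varepsilon]$, put
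$$
\mathcal D_I=\varepsilon^k+\sum_{\operatorname{dist}(t_n,I)\le\varepsilon}\mathcal D^n .
$$

**Lemma 2.2 (Uniform bounds).** *Under Assumption 2.1, for all $n$,*
$$
\|u^n\|_\infty+\|Du^n\|_\infty\lesssim1,\qquad\|z^n\|_\infty\lesssim\Lambda s/\rho,\qquad\|z^{n+1}-z^n\|_\infty\lesssim\Lambda s .
$$

*Proof.* See Appendix A. ∎

**Lemma 2.3 (Low-frequency approximation).** *Let $\mathbf w$ be vector valued with $|\mathbf w|\lesssim1$. Suppose $D^2\mathbf w=J_0\mathsf F(J_0\mathbf w)+r$, where $\mathsf F$ is a fixed polynomial map and $J_0\in\{I,J\}$. Then there is $\tilde{\mathbf w}$ of frequency at most $\Lambda/20$ with $|\tilde{\mathbf w}|\lesssim1$ and $\|\mathbf w-\tilde{\mathbf w}\|\lesssim\|r\|_{H^{-1}}+O(\varepsilon^\infty)$.*

*Proof.* See Appendix B. ∎

Accordingly, we split each iterate as $u=\tilde u+u'$ with $\|u'\|\lesssim\|g\|+O(\varepsilon^\infty)$. Since $Jf(J\tilde u)=f(\tilde u)$, we have $\|R-g\|\lesssim\|u'\|$. The scheme gives $\|g^n\|\lesssim\rho(\|V^n\|+\|V^{n+1}\|)$. Hence
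$$
\int_I\|u'\|^2dt\lesssim\rho^2\mathcal D_I,\qquad\int_I\|R\|_{H^1}^2dt\lesssim\omega^4\mathcal D_I. \tag{2.2}
$$
Call a function *low* if its spatial frequencies are at most $\Lambda/4$. For low $\phi$, the commutator $[J,\phi]$ annihilates $\nabla\tilde u$ and $f(\tilde u)$. Also, $\phi f(\tilde u)$ and $\phi f'(\tilde u)$ are orthogonal to $(I-J)u'$. Taylor expansion at $\tilde u$ therefore yields
$$
|\langle W(Ju)-W(u),\phi\rangle|+|\langle f(Ju)-f(u),\phi\rangle|\lesssim\|\phi\|_\infty\|u'\|^2. \tag{2.3}
$$

### 2.3. Modified-energy stability

The friction per step is only about $\varepsilon$, which is too weak to absorb the usual third-order energy defect. We therefore test with a difference of high order. Let $p=\lceil\lambda\rceil$ and
$$
\partial y^n=\sum_{i=1}^pw_i(y^{n+i}-y^{n-i}),\qquad w_i=\frac{(-1)^{i+1}(p!)^2}{i\,(p-i)!\,(p+i)!}.
$$
This is the derivative at $n$ of the polynomial interpolating $y^{n-p},\dots,y^{n+p}$. Note that $|w_i|\le1/i$ and $2\sum_i iw_i=1$.

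**Lemma 2.4 (Discrete chain rule).** *For $n\ge p$, the defect $\mathcal N^n=\partial[W(Ju)]^n-f(Ju^n)\,\partial Ju^n$ satisfies*
$$
\|\mathcal N^n\|_1\lesssim p^2\rho\sum_{|i|\le p}\|F^{n+i}\|_1+O(\varepsilon^\infty).
$$

*Proof.* See Appendix C. ∎

The expressions
$$
\mathsf A^n[y]=\sum_iw_i\sum_{l=-i}^{i-1}y^{n+l},\qquad\mathsf Q^n[y]=\sum_iw_i\sum_{l=1}^iy^{n-l}\cdot y^{n-l+i}
$$
have increments $\partial y^n$ and $y^n\cdot\partial y^n$, respectively. With $Z^n=\partial u^n$ and $u^{-1}=u^0$, define the modified energy density
$$
\bar e^n=\frac{z^nZ^{n-1}-\mathsf Q^n[z]}{s}+\mathsf Q^n[Du]+\mathsf A^n[W(Ju)] .
$$

**Lemma 2.5 (Local energy identity).** *Let $\phi^n$ be low, with $\|\phi^n\|_\infty+\|\nabla\phi^n\|_\infty\le1$. Summing over $n\ge p$ with $\operatorname{dist}(t_n,I)\le2h$, we have*
$$
\sum_n\Big|\int\phi^n(\bar e^{n+1}-\bar e^n+h\nu^n)+\int Z^nDu^n\cdot D\phi^n\Big|\lesssim\omega\mathcal D_I, \tag{2.4}
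$$
$$
\sum_n\|L^{1/2}(Z^n-z^n)\|^2\lesssim\omega^4s\,\mathcal D_I . \tag{2.5}
$$

*Proof.* Test (2.1) with $L(z^{n+1}-z^n)$ and sum the term containing $g^n$ by parts. Since $LJ=\gamma J$ and $s\Lambda^2\le\rho^2$,
$$
\|L^{1/2}G^n\|^2+s|\langle Lz^n,g^n-g^{n-1}\rangle|\lesssim\rho^2s\mathcal D^n .
$$
By (2.1), a boundary term is $O(s(\mathcal D^n+\mathcal D^{n+1}))$, and it vanishes at $n=0$. We enlarge the range of summation and choose each endpoint among about $\rho^{-2}$ consecutive indices so that this term is $O(\rho^2s\mathcal D_I)$. This is allowed because $p+\rho^{-2}\ll\varepsilon/h$. Thus
$$
\sum_n\|L^{1/2}(z^{n+1}-z^n)\|^2\lesssim\rho^2s\mathcal D_I .
$$
Now $Z^n-z^n$ is a combination of increments of $z$ with total coefficient $O(p^2)$. This proves (2.5), and Lemma 2.2 gives $\|Z^n-z^n\|_\infty\lesssim p^2\Lambda s$.

Testing (2.1) with $\phi Z^n/s$ gives the exact identity
$$
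\int\phi(\bar e^{n+1}-\bar e^n)+\frac{\langle G^n,\phi Z^n\rangle}s+\int Z^nDu^n\cdot D\phi=\int\phi\,\mathcal N^n-\langle f(Ju^n)-f(\tilde u^n),[J,\phi]Z^n\rangle .
$$
The right-hand side sums to $O(p^3\rho\,\mathcal D_I)$ by Lemma 2.4, (2.2) and (2.5). Moreover,
$$
\langle G,\phi Z\rangle=\gamma\langle z,\phi Z\rangle+\rho\langle Bz,B(\phi Z)\rangle+\rho\langle F,K(\phi Z)\rangle .
$$
After division by $s$ and summation, commuting $\phi$ with $B$ and $K$ costs $O(\varepsilon\sqrt{\rho/\gamma}\,\mathcal D_I)$. Replacing $Z$ by $z$ costs $O(\omega^2\mathcal D_I)$ in the first two terms. In the third it costs $O(\rho p^2\Lambda\sum_n\|F^n\|_1)=O(\omega\mathcal D_I)$. What remains is $h\int\phi\,\nu^n$. ∎

Let $\mathbf U^n=(z^n/\sqrt s,\,Du^n,\,b(Ju^n))$, and define the total energy $\mathcal E^n=\frac12\|\mathbf U^n\|^2$.

**Theorem 2.6 (Energy stability).** *Under Assumption 2.1, for $0\le t_m\le t_n\le2/\varepsilon$,*
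$$
\mathcal E^n+\sum_{i=m}^{n-1}\mathcal D^i=\mathcal E^m+O(\omega),\qquad\mathcal E^n=E(u^n)+\frac{\|z^n\|^2}{2s}+O(\omega).
$$

*Proof.* The scheme gives $\|\mathbf U^{n+1}-\mathbf U^n\|\lesssim\rho\|\mathbf U^n\|$ and $\mathcal D^n\lesssim\rho\mathcal E^n$, which settles the first $p$ steps. The density $\bar e^n$ is a quadratic form in $\mathbf U^{n-p},\dots,\mathbf U^{n+p}$ with total coefficient $O(p)$. On constant sequences it equals $\frac12|\mathbf U|^2$. Hence
$$
\big\|\bar e^n-\tfrac12|\mathbf U^n|^2\big\|_1\lesssim p^2\rho\,\mathcal E^n, \tag{2.6}
$$
and in particular $\int\bar e^n\ge0$.

Let $\Sigma(t)$ be the dissipation up to time $t$. By (2.4) with $\phi=1$, we have $\Sigma(t)\le C+C\omega\Sigma(t+\varepsilon)$. Lemma 2.2 bounds $\Sigma$ by a power of $1/\varepsilon$, so $p$ iterations give $\Sigma\lesssim1$. The first claim now follows from (2.4) and (2.6). The second follows from $\|b(Ju)-b(u)\|\lesssim\|Du\|/\Lambda$. ∎

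Since $|\Phi(u^n)-\Phi(u^{n-1})|\lesssim|z^n|(|b(u^n)|+|z^n|)$, we also obtain
$$
\|\Phi(u^n)-\Phi(u^m)\|_{L^1}\lesssim\int_{t_m}^{t_n}\|V\|\,dt,\qquad\big\|\Phi(u^n)-\tfrac\sigma2u^n\big\|_{L^1}\lesssim\sqrt\varepsilon . \tag{2.7}
$$

### 2.4. Balance laws

**Proposition 2.7 (Energy and momentum balance).** *Let $I\subset(\varepsilon,1/\varepsilon)$. There are scalar fields $V_0,V_1,V_2$ with $\int_I\|V_i\|^2dt\lesssim\omega^4\mathcal D_I$ such that, for all low functions $\phi$ and vector fields $X$ in $C^1_c(I\times\Omega)$,*
$$
\Big|\iint e\,\phi_t-(V+V_0)Du\cdot\nabla\phi+V_1Du\cdot D\phi_t-\nu\phi\Big|\lesssim\omega\mathcal D_I\|\phi\|_{C^1}, \tag{2.8}
$$
$$
\Big|\iint S:\nabla X-V\,Du\cdot X+V_2\,Du\cdot X_t\Big|\lesssim\omega\mathcal D_I\|X\|_{C^1}. \tag{2.9}
$$

*Proof.* Let $\phi^n$ and $X^n$ be the averages over $(t_{n-1},t_n)$. Then $\phi^n-\phi^{n-1}=\int\vartheta_n\phi_t\,dt$, where the hat functions $\vartheta_n(t)$ form a partition of unity.

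Sum the identity in (2.4) by parts and put $V_0=\varepsilon(Z-z)/h$. The coefficient of $\phi_t$ is $\sum_n\vartheta_n\bar e^n$. Up to quadratic terms in $z/\sqrt s$ and $Dz$, this is an affine combination of the densities $\frac12|Du^i|^2+W(Ju^i)$ within $p+2$ steps of $t$, with total coefficient $O(p)$. The quadratic terms are negligible because $z=s\rho V$. We remove $J$ by (2.3). With $u=u(t)$ and $w=u^i-u$,
$$
e(u^i)=e(u)+wR+D\cdot(w\,Du)+O(w^2+|Dw|^2).
$$
The divergence terms define $V_1$. The remaining corrections are bounded using (2.2). This proves (2.8).

For (2.9), test (2.1) with $hX^n\cdot\nabla u^n/s$ and sum. The friction $\gamma z$ gives $\iint V\,Du\cdot X$. By (2.3) and the commutator bound,
$$
\langle g,X\cdot\nabla u\rangle=-\int S:\nabla X+O(\|\nabla X\|_\infty\|u'\|^2).
$$
Summation by parts turns the inertial term into
$$
\frac h{2s}\sum_n\int(z^n)^2\operatorname{div}X^{n-1}-\rho\sum_n\langle z^n,(X^n-X^{n-1})\cdot Du^n\rangle .
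$$
Up to negligible quadratic terms, this equals $-\iint V_2Du\cdot X_t$ with $V_2=\rho\sum_n\vartheta_nz^n$.

The limiter contributes $O(\rho^2\|X\|_\infty\sum_n\|F^n\|_1)$. The last contribution is
$$
\rho^2\sum_n\langle Bz^n,\;X^n\cdot BDu^n+[B,X^n]\cdot D(u^n)'\rangle .
$$
Since $BJ=0$, the scheme gives $\|BDu^n\|^2\le\|Bg^n\|^2\lesssim(\mathcal D^n+\mathcal D^{n+1})/(\rho s)$. Together with (2.2), this bounds the last contribution by $C\rho\,\mathcal D_I\|X\|_{C^1}$. ∎

At a cost of $O(\varepsilon^\infty)$, we may also use test functions that are smooth in $x$ uniformly in $\varepsilon$. The same holds for functions that are analytic and polynomially bounded in a strip of width $\varepsilon/2$.

## 3. Convergence to stationary points

A function $u_*:\Omega\to\{\pm1\}$ is a *lamellar state* if it is constant, or if it depends only on $\mathbf k\cdot x$ modulo $1$ for some integer vector $\mathbf k$ and has finitely many jumps. Let $E_*$ be $\sigma$ times the area of its jump set. We first prove convergence near such a state, and then show that the iterates come near one.

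### 3.1. Basic estimates near a lamellar state

After passing to a finite cover and rotating, we may assume that $\Omega$ is the product of a flat torus $\Omega'$ and a circle. We write $x=(x',x_d)$, let $D'$ be the horizontal part of $D$, and denote the jump planes by $x_d=c_1,\dots,c_N$. Thus $E_*=N\sigma|\Omega'|$.

Fix $\ell>0$ smaller than a tenth of the spacing of the planes. Let $U_r$ be the set at distance at least $r$ from them, and put $U=U_\ell$. If $N=0$, then $U_r=\Omega$. Choose a smooth $\beta(x_d)\in[-1,1]$ equal to the sign of the $i$th jump on $|x_d-c_i|\le2\ell$. Define
$$
Q=|Du|-b(u),\qquad\mathbf P=Du-\beta b(u)\mathbf e_d=(D'u,P).
$$
On each vertical line, with $y=x_d/\varepsilon$, put
$$
\mathfrak m=\int e\,dy,\qquad\mathfrak x_0=\int_Ue\,dy+\int_U|\Phi(u)-\Phi(u_*)|\,dx_d,\qquad\mathfrak x=\mathfrak x_0+\int|\mathbf P|^2dy .
$$
For a small constant $\delta_0$ independent of $\varepsilon$, consider the condition
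$$
\|u-u_*\|_{L^1}\le\delta_0,\qquad E(u)\le E_*+\delta_0 . \tag{3.1}
$$

**Proposition 3.1 (Basic estimates).** *Let $u$ be smooth with $|u|+|Du|\lesssim1$. In (ii)–(iv), assume (3.1).*

(i) **Gradient bound.** *We have $\|Q_+\|\lesssim\|R\|_{H^1}$, $\xi_+\lesssim Q_+\sqrt e$, and $(|u|-1)_+\lesssim Q_+$.*

(ii) **Local minimality.** *We have $\int_{U_{\ell/4}}e\lesssim\delta_0$ and $E(u)\ge E_*-C\varepsilon^k$.*

(iii) **Line energy.** *We have $\mathfrak m-N\sigma=\frac12\int|\mathbf P|^2dy+O(\mathfrak x_0)$ and $\int\mathfrak x_0\,dx'\lesssim\int_Ue$.*

(iv) **Good lines.** *There is $c_0>0$ with the following property. On a line with $\mathfrak x\le c_0$, there are $y_i$ with $|\varepsilon y_i-c_i|<\ell$ such that*
$$
\int_{|x_d-c_i|<2\ell}|u-\beta q(y-y_i)|^2dy\lesssim\mathfrak x,\qquad\int P^2dy\lesssim\mathfrak x_0+\int|R+D'\cdot D'u|^2dy .
$$

*Proof.* For part (i), let $\mathbf n=Du/|Du|$, with $\mathbf n=0$ where $Du=0$. Kato's inequality gives $D^2|Du|\ge f'(u)|Du|-\mathbf n\cdot DR$. Subtracting $D^2b(u)=b'(f-R)-\sqrt2|Du|^2$, we find
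$$
(-D^2+1+u^2)Q+\sqrt2\,Q^2\le(\mathbf n\cdot D-b'(u))R . \tag{3.2}
$$
Testing with $Q_+$ proves the first bound. The other two follow from the definition of $Q$.

For part (ii), choose $\beta_0$ like $\beta$ but supported within distance $\ell/4$ of the planes. The energy in that region is at least $\int\beta_0\,\partial_d\Phi(u)\,dx\ge E_*-C\delta_0$, which gives the first bound.

For the second bound, we may truncate $u$ to $[-1,1]$. Consider the layer of half-width $r\le\ell$ in the middle of a gap between planes. Let $\mathcal F(r)$ be $\varepsilon^k$ plus its energy. Let $\mathcal G(r)$ be the integral of $|\Phi(u)-\Phi(u_*)|\,dx'$ over its two faces. Both are $O(\delta_0)$.

We have $|\Phi(u)-\Phi(u_*)|\lesssim W(u)+\mathbf 1_{\{uu_*<-1/2\}}$. The coarea formula and the isoperimetric inequality on each face therefore give
$$
\mathcal G\lesssim\varepsilon\mathcal F'+(\mathcal F')^{d/(d-1)} .
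$$
If $\mathcal G>\mathcal F$ on $(0,\ell)$, then $\mathcal F'\gtrsim\min\{\mathcal F/\varepsilon,\mathcal F^{1-1/d}\}$. This forces $\mathcal F(\ell)\gtrsim1$, a contradiction. So each gap contains a layer with $\mathcal G\le\mathcal F$. Integrating $\partial_d\Phi(u)$ shows that the energy outside these layers is at least $E_*-\sum\mathcal G$. Adding the energy inside them proves (ii).

For part (iii), integrate
$$
e=\beta D_d\Phi(u)+\tfrac12|\mathbf P|^2+(1-\beta^2)W
$$
along the line. On each component of $U$, Poincaré's inequality places $\Phi(u)$ within $C\int_Ue$ of a constant in $L^1$. Since $|\Phi(u)-\frac\sigma2\operatorname{sgn}u|\lesssim W(u)$, the minority sign occupies volume $O(\int_Ue)$. By (3.1), the majority sign is $u_*$.

For part (iv), the slope bound and $\mathfrak x_0\le c_0$ make $u$ uniformly close to $u_*$ on the part of the line in $U$. Hence $u$ has a zero $y_i$ near each plane. By symmetry assume $\beta=1$ there. Then $w=u-q(\cdot-y_i)$ satisfies
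$$
w_y=-\sqrt2\,q(\cdot-y_i)\,w-w^2/\sqrt2+P,\qquad w(y_i)=0 .
$$
The linear solution operator has an exponentially decaying kernel. A continuity argument bounds $w$ in $L^2\cap L^\infty$ by $C\mathfrak x^{1/2}$.

Finally, $P_y=\sqrt2\,uP-(R+D'\cdot D'u)$. We integrate this equation toward $y_i$ from points with $\ell<|x_d-c_i|<2\ell$ at which $P^2\lesssim\mathfrak x_0$. In that direction the kernel again decays exponentially, which proves the last bound. ∎

Part (i) bounds $\int\xi$ only linearly in $R$, which is too weak for exponential decay. The next lemma identifies the linear term, so that the dynamics can cancel it.

Let $\hat u$ be $u$ truncated to $|u|\le1-\varepsilon^{k+1}$, and put
$$
\psi=q^{-1}(\hat u)\,b(\hat u),\qquad\Xi^2=\int\mathfrak x\,dx'+\|R\|_{H^1}^2+\varepsilon^k .
$$
The function $\psi$ is bounded, and it is $O(\lambda)$-Lipschitz as a function of $u$. Define the heights
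$$
\mathfrak a_i(x')=c_i-\frac{\beta(c_i)}\sigma\int_{|x_d-c_i|<2\ell}\Phi(u)\,dx_d ,
$$
and let $\bar{\mathfrak a}_i$ be their means over $\Omega'$.

**Lemma 3.2 (Discrepancy and height).** *Let $N\ge1$, and let $u$ be as in Proposition 3.1 and satisfy (3.1).*

(i) *We have $\int\xi\le\langle R,\psi\rangle+C\lambda\Xi\|R\|_{H^1}$.*

(ii) *There is a low, uniformly bounded $\tilde\psi$ with $\|\psi-\tilde\psi\|\lesssim\lambda\Xi$.*

(iii) *If $\chi(x_d)$ is bounded and equals $x_d-a_i$ on $|x_d-c_i|\le2\ell$, then*
$$
\|\chi D_du-\varepsilon\psi\|\lesssim\Xi+\max_i|a_i-\bar{\mathfrak a}_i| .
$$

*Proof.* Consider the profiles
$$
\psi_0(y)=y\,q'(y),\qquad\varphi_0(y)=\frac1{q'(y)}\int_y^\infty a\,q'(a)^2da .
$$
They and their first two derivatives are $O((1+|y|)q')$. Direct differentiation gives
$$
\varphi_0'+b'(q)\varphi_0=-\psi_0,\qquad-\varphi_0''+(1+q^2)\varphi_0=b(q),\qquad\psi_0''=2f(q)+f'(q)\psi_0 . \tag{3.3}
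$$
Put $Y=q^{-1}(\hat u)$. Then $|Y|\lesssim\lambda$ and $\|b(\hat u)(DY-\beta\mathbf e_d)\|\lesssim\Xi$. Since $\beta^2=1$ outside $U$, each $\mathsf f\in\{q,\psi_0,\varphi_0\}$ satisfies
$$
\|D[\mathsf f(Y)]-\beta\mathsf f'(Y)\mathbf e_d\|+\|D^2[\mathsf f(Y)]-\mathsf f''(Y)\|_{H^{-1}}\lesssim\lambda\Xi . \tag{3.4}
$$
Lemma 2.3, applied to the pair $(\hat u,\psi)$, now proves part (ii).

For part (i), let $\varphi\ge0$ solve
$$
(-D^2+1+u^2)\varphi=\tfrac12(|Du|+b(u))_+ .
$$
We have $\xi=\frac12(|Du|+b)Q\le\frac12(|Du|+b)_+Q$. Hence (3.2) gives
$$
\int\xi\le\langle(\mathbf n\cdot D-b'(u))R,\varphi\rangle .
$$
Since $\|Q\|+\|u-\hat u\|\lesssim\Xi$, formulas (3.3) and (3.4) imply $\|\varphi-\varphi_0(Y)\|\lesssim\lambda\Xi$. The identity $b(u)(\mathbf n-\beta\mathbf e_d)=\mathbf P-Q\mathbf n$ implies $\|(\mathbf n-\beta\mathbf e_d)\varphi_0(Y)\|\lesssim\lambda\Xi$. We may therefore replace $\varphi$ by $\varphi_0(Y)$ and $\mathbf n$ by $\beta\mathbf e_d$. Integration by parts and the first identity in (3.3) prove (i).

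For part (iii), the Cauchy–Schwarz inequality gives $|\nabla'\mathfrak a_i|\lesssim(\mathfrak m\mathfrak x)^{1/2}\lesssim\mathfrak x^{1/2}+\mathfrak x$. The gradient of the Green function of $\Omega'$ is integrable. Thus $|\mathfrak a_i-\bar{\mathfrak a}_i|$ is bounded by a function of $L^2$ norm $O(\Xi)$ plus a function of $L^1$ norm $O(\Xi^2)$. As $\mathfrak a_i$ is bounded, it follows that
$$
\int|\mathfrak a_i-\bar{\mathfrak a}_i|^2dx'\lesssim\Xi^2 .
$$

We always have $|\chi D_du-\varepsilon\psi|^2\lesssim e+\varepsilon^{2k+2}$. This suffices on $U$. It also suffices on lines with $\mathfrak x>c_0$, where $\mathfrak m\lesssim\mathfrak x$. On a good line, near a plane with $\beta=1$,
$$
\chi D_du-\varepsilon\psi=\chi P+(\varepsilon y_i-a_i)b(u)+\big[\varepsilon(y-y_i)b(u)-\varepsilon\psi\big].
$$
The bracket is uniformly Lipschitz in $u$, and it is $O(\varepsilon^{k+1})$ when $u=q(y-y_i)$. Proposition 3.1(iv) controls it, and also gives $|\varepsilon y_i-\mathfrak a_i|\lesssim\mathfrak x^{1/2}+O(\varepsilon^\infty)$. Integration in $x'$ completes the proof. ∎

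### 3.2. A uniform energy–dissipation inequality

**Proposition 3.3 (Energy–dissipation inequality).** *Suppose Assumption 2.1 holds and $\delta_0$ is small. Let $I=(t_0,t_0+10)\subset(\varepsilon,1/\varepsilon)$, and let $u(t)$ satisfy (3.1) for $t\in I$. Then*
$$
\int_I|E(u(t))-E_*|\,dt\lesssim\mathcal D_I .
$$

*Proof.* Write $\mathcal D=\mathcal D_I$ and $I_i=(t_0+i,t_0+10-i)$. Let $\mathcal Y$ be the mean of $E(u)-E_*$ over $I$. Taking $\phi=\phi(t)$ in (2.8) gives
$$
\int_I|E(u)-E_*-\mathcal Y|\,dt\lesssim\mathcal D . \tag{3.5}
$$
By Proposition 3.1(ii), it remains to show that $\mathcal Y\le C\mathcal D$.

**Step 1: energy away from the planes.** We claim that
$$
\int_{I_1}\Big(\int_Ue\Big)dt\lesssim\mathcal D . \tag{3.6}
$$
By the Hahn–Banach theorem, there is a positive measure $\pi$ of mass $O(\omega\mathcal D)$ such that the left-hand side of (2.8) is at most $\int(|\phi|+|\nabla_{t,x}\phi|)\,d\pi$, and likewise for (2.9). On $\bar I\times\Omega$, define
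$$
\mathsf e=e\,\frac{dx\,dt}\varepsilon,\qquad\Upsilon=\Big(\nu+\lambda^4\big(V_0^2+V_1^2+V_2^2+Q_+^2\big)\Big)\frac{dx\,dt}\varepsilon+\lambda^2\pi .
$$
The mass of $\Upsilon$ is $O(\mathcal D)$. Extend both measures periodically in $x$, and use the norm $|(t,x)|=(\lambda^2t^2+|x|^2)^{1/2}$.

Call a point *regular* if $\Upsilon(\mathcal B)\le\mathsf e(\mathcal B)$ for all balls $\mathcal B$ centered there. By the Besicovitch covering theorem, the other points have $\mathsf e$-measure $O(\mathcal D)$ per period. We show that $|u|>0.9$ at every regular point of $I_1\times U_{\ell/2}$.

Translate such a point to the origin. Let $\zeta(t)$ be a cutoff supported in $I$ and equal to one on a fixed neighborhood of $I_1$. For $\varepsilon\le r\le1$, put
$$
\varpi=\big(1+|(t,x)|^2/r^2\big)^{-d-1},\qquad\Theta(r)=\lambda r^{-d}\int\zeta\varpi\,d\mathsf e .
$$
Since $\nabla\varpi$ is a nonpositive multiple of $x$,
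$$
S:\nabla(\varpi x)\ge e\big((d-1)\varpi+x\cdot\nabla\varpi\big)-\varpi\xi .
$$
Consequently,
$$
r\Theta'(r)\ge-\lambda r^{-d}\iint\zeta\big(e\,\partial_t(t\varpi)+S:\nabla(\varpi x)+\varpi\xi_+\big).
$$
Apply (2.8) and (2.9) to the periodizations of $\phi=\zeta t\varpi$ and $X=\zeta\varpi x$. These functions satisfy
$$
|\nabla\phi|\lesssim\varpi/\lambda,\qquad|\phi_t|+|D\phi_t|+|\nabla X|\lesssim\varpi,\qquad|X_t|\lesssim(\lambda+|x|)\varpi .
$$
Young's inequality and Proposition 3.1(i) yield
$$
r\Theta'(r)\ge-C\lambda r^{-d}\int\big(\lambda^{-1}+|(t,x)|\big)\varpi\,d(\mathsf e+\Upsilon)-O(\varepsilon^\infty).
$$
Now $|(t,x)|\varpi\lesssim r^{1/2}\varpi+r^{d+1}(1+|(t,x)|)^{-2d-1}$. For radially decreasing weights, regularity allows us to replace $\Upsilon$ by $\mathsf e$. The energy is bounded at each time, so
$$
r\Theta'\ge-C(\lambda^{-1}+r^{1/2})\Theta-Cr .
$$
Gronwall's inequality and Proposition 3.1(ii) give
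$$
\Theta(\varepsilon)\lesssim\Theta(r)+r\lesssim r^{1-d}\delta_0+r .
$$
With $r=\delta_0^{1/d}$, we get $\Theta(\varepsilon)\lesssim\delta_0^{1/d}$.

On the other hand, regularity bounds the mean of $V^2$ on the ball of radius $2\varepsilon$. Hence, for $|t|\le\varepsilon/\lambda$, the mean square of $u(t)-u(0)$ on $|x|\le\varepsilon$ is $O(\lambda^{-2})$. If $|u(0,0)|\le0.9$, the slope bound then forces $\Theta(\varepsilon)\gtrsim1$. This is impossible for small $\delta_0$.

To treat the set $|u|>0.9$, test $R=-D^2u+f(u)$ with $\varrho^2f(u)$, where $\varrho=\exp(-\operatorname{dist}(x,U)/\sqrt\varepsilon)$. Since $f'\ge1$ and $f^2\ge W$ on this set,
$$
\int_Ue\lesssim\int_{U_{\ell/2}\cap\{|u|\le0.9\}}e+\|R\|^2+O(\varepsilon^\infty).
$$
This proves (3.6). If $N=0$, the proof is complete. Otherwise, (3.5), (3.6) and Proposition 3.1(iii) give
$$
\int_{I_1}\Xi^2dt\lesssim\mathcal Y_++\mathcal D . \tag{3.7}
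$$

**Step 2: the tilt.** We claim that
$$
\mathcal T:=\int_{I_2}\|D'u\|^2dt\lesssim\mathcal D+\sqrt{\mathcal D\,\mathcal Y_+}. \tag{3.8}
$$
Let $\zeta\ge0$ now be supported in $I_1$ and equal to one on $I_2$. Let $a_i$ be the value of $\bar{\mathfrak a}_i$ at the midpoint of $I$, and choose a smooth $\chi$ as in Lemma 3.2(iii). By (2.7), $|a_i-\bar{\mathfrak a}_i(t)|\lesssim\sqrt{\mathcal D}$ on $I$.

Put $\tilde V=\zeta V-\zeta'V_2$. Taking $X=\zeta\chi\mathbf e_d$ in (2.9) gives
$$
\iint\zeta\chi'S_{dd}=\int\langle\tilde V,\chi D_du\rangle\,dt+O(\mathcal D).
$$

Next, test (2.1) with $h\zeta^n\psi^n/s$ and sum by parts as in Proposition 2.7. The terms quadratic in $z$ are $O(\mathcal D)$, because $\psi$ is $O(\lambda)$-Lipschitz in $u$. The limiter term is $O(\varepsilon\rho^2\mathcal D)$. The term containing $B$ is controlled by $\|B\psi\|\lesssim\lambda\Xi$. Lemma 3.2(ii) and (2.3) also give
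$$
|\langle R-g,\psi\rangle|\lesssim\|u'\|(\lambda\Xi+\|u'\|).
$$
Using (2.2) and (3.7), we obtain
$$
\int\zeta\langle R,\psi\rangle\,dt=-\int\langle\tilde V,\varepsilon\psi\rangle\,dt+O\big(\mathcal D+\sqrt{\mathcal D\,\mathcal Y_+}\big).
$$

Add the two identities. We have $S_{dd}=|D'u|^2-\xi$, and $\chi'=1$ outside $U$. By Lemma 3.2(i) and (3.6),
$$
\int\zeta\|D'u\|^2dt\le\int\langle\tilde V,\chi D_du-\varepsilon\psi\rangle\,dt+C\big(\mathcal D+\sqrt{\mathcal D\,\mathcal Y_+}\big).
$$
Lemma 3.2(iii) and (3.7) now prove (3.8).

**Step 3: the line energy is almost constant.** Put $\mathcal A=\mathcal T+\mathcal D$. Differentiating $R$ horizontally gives $\|DD'u\|\lesssim\|D'u\|+\|R\|$. Also,
$$
\varepsilon\nabla'\mathfrak m=\int\big(R\,D'u+D'\cdot(D'u\otimes D'u)\big)dy .
$$
Let $\mathfrak m_1$ be obtained from $\mathfrak m$ by the multiplier $j(8\kappa/\Lambda)$ in $x'$. These two facts show that $\|\mathfrak m-\mathfrak m_1\|_{L^1(I_2\times\Omega')}\lesssim\mathcal A$.

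Use (2.8) and (2.9) with test functions of $(t,x')$ and with horizontal $X$. Only $D'u$ then appears in the flux terms. So every first derivative of $\mathfrak m_1$ has norm $O(\mathcal A)$ in the dual of $C^1_c(I_2\times\Omega')$. Therefore
$$
\nabla_{t,x'}\mathfrak m_1=\operatorname{div}_{t,x'}\mathbf A+\mathbf Y,
$$
where $\mathbf A$ and $\mathbf Y$ are measures of mass $O(\mathcal A)$.

Let $\varrho_r$ be a standard mollifier in the $d$ variables $(t,x')$. The gradient of $\mathfrak m_1*\varrho_1$ is $O(\mathcal A)$ on $I_3\times\Omega'$. By (3.5), its value is $N\sigma+\mathcal Y/|\Omega'|+O(\mathcal A)$. Moreover,
$$
\mathfrak m_1*\varrho_\delta-\mathfrak m_1*\varrho_1=\nabla_{t,x'}\mathfrak m_1*\mathsf k_\delta,\qquad\mathsf k_\delta(t,x')=\int_\delta^1\frac{(t,x')}r\,\varrho_r(t,x')\,dr .
$$
Uniformly in $\delta$, the kernel $\mathsf k_\delta$ is integrable and $\nabla\mathsf k_\delta$ is a Calderón–Zygmund kernel. We apply the weak type $(1,1)$ estimate and let $\delta\to0$. It follows that
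$$
\big|\mathfrak m-N\sigma-\mathcal Y/|\Omega'|\big|\lesssim\mathcal A \tag{3.9}
$$
on at least three quarters of $I_3\times\Omega'$.

By Proposition 3.1, $\int\mathfrak x\,dx'\lesssim\delta_0$ at each time. Chebyshev's inequality and (3.6) therefore provide a point $(t,x')$ at which (3.9) holds, $\mathfrak x\le c_0$, and
$$
\mathfrak x_0+\int\big(|D'u|^2+|R+D'\cdot D'u|^2\big)dy\lesssim\mathcal A .
$$
At this point, Proposition 3.1(iii) and (iv) give $\mathfrak m-N\sigma\le C\mathcal A$. Hence $\mathcal Y\le C(\mathcal T+\mathcal D)$, and (3.8) yields $\mathcal Y\le C\mathcal D$. ∎

**Theorem 3.4 (Fast convergence near a lamellar state).** *Suppose Assumption 2.1 holds, and let $u_*$ be a lamellar state. For every $k$ there are $\delta_1,C>0$ with the following property. Let $0<\delta\le\delta_1$ be fixed and $\varepsilon$ small. Suppose that, for some $t_m\in[1,\varepsilon^{-1/2}]$,*
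$$
\|u^m-u_*\|_{L^1}\le\delta,\qquad\mathcal E^m\le E_*+\delta .
$$
*Then some $n$ with $m\le n\le m+C\varepsilon^{-1}\lambda^{27}$ satisfies*
$$
\|\mu(u^n)\|_\infty+\|v^n\|_\infty+|E(u^n)-E_*|\le\varepsilon^k,\qquad\|u^n-u_*\|_{L^1}\le C\sqrt\delta . \tag{3.10}
$$

*Proof.* Let $c>0$ be a small constant. Let $T\le T_*:=2(k-1)\lambda/c$ be maximal such that $\|u(t)-u_*\|_{L^1}\le\delta_0$ on $(t_m,t_m+T)$. By Theorem 2.6 and Proposition 3.1(ii), both $|E-E_*|$ and the total dissipation are $O(\delta)$ on this interval. Put
$$
\phi(t)=\exp\big(c\min\{t-t_m,\,t_m+T-t\}\big),\qquad\mathcal S=\int_{t_m}^{t_m+T}\phi(t)\Big(\int\nu\Big)dt .
$$
Cut $\phi$ off within a fixed distance of the two endpoints, which costs $O(\delta)$. Then apply (2.8) with a partition of unity at unit scale. Since $|\phi'|\le c\phi$, Proposition 3.3 gives
$$
\mathcal S\lesssim\delta+(c+\omega)\Big(\mathcal S+\varepsilon^k\int\phi\,dt\Big).
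$$
Here $\varepsilon^k\int\phi\,dt\le2\varepsilon/c$. For $c$ small we conclude that $\mathcal S\lesssim\delta$.

It follows that $\int\|V\|\,dt\le(\mathcal S\int\phi^{-1}dt)^{1/2}\lesssim\sqrt\delta$. By (2.7), $\|u(t)-u_*\|_{L^1}\lesssim\sqrt\delta$ on the whole interval. One step changes $u$ by $o(1)$, so $T=T_*$ when $\delta_1$ is small.

On an interval $I$ of length $10$ around the midpoint, we now have $\mathcal D_I\lesssim\varepsilon^{k-1}$. By (2.2) and Proposition 3.3, some iterate in $I$ satisfies
$$
\|R\|^2+\|V\|^2+|E-E_*|\lesssim\varepsilon^{k-1}.
$$
Both $R$ and $V$ have frequency at most $12\Lambda$. Passing to maximum norms therefore loses a power of $\varepsilon$ that depends only on $d$. Running the argument with a larger $k$ proves (3.10). ∎

### 3.3. Global convergence

To enter the neighborhood required by Theorem 3.4, we use the sharp-interface limit. It is a generalized Brakke flow of the kind studied in [4].

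**Lemma 3.5 (Sharp-interface limit).** *Under Assumption 2.1, every sequence $\varepsilon\to0$ has a subsequence along which*
$$
e(u^0)\frac{dx}\varepsilon\rightharpoonup m_0,\qquad(e,\;Du\otimes Du,\;-V\,Du)\frac{dx\,dt}\varepsilon\rightharpoonup(1,A,\mathbf H)\,m_t\,dt .
$$
*Here $A\ge0$, $\operatorname{tr}A\le1$, and $\mathbf H$ lies in the range of $A$. For smooth $X$ and $\phi\ge0$ with bounded time support,*
$$
\int_0^\infty\!\!\int\big((I-A):\nabla X+\mathbf H\cdot X\big)dm_t\,dt=0, \tag{3.11}
$$
$$
\int\phi(0)\,dm_0+\int_0^\infty\!\!\int\big(\phi_t-(I-A):\nabla^2\phi-|\mathbf H|^2\phi\big)dm_t\,dt\ge0 . \tag{3.12}
$$
*Moreover, $u(t)$ converges in $L^1$, locally uniformly in $t$, to a $\{\pm1\}$-valued function $\bar u(t)$. This function is continuous in $L^1$, and $\frac\sigma2|\nabla\bar u(t)|\le m_t$ for almost every $t$.*

*Proof.* Theorem 2.6 gives weak compactness of the measures. Since $|Du|^2=e+\xi$, Proposition 3.1(i) and (2.2) give $\operatorname{tr}A\le1$. By the Cauchy–Schwarz inequality, $\mathbf H$ lies in the range of $A$, and every weak limit of $\nu\,dx\,dt/\varepsilon$ dominates $|\mathbf H|^2m_t\,dt$.

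Passing to the limit in (2.9) gives (3.11). For (3.12), we sum (2.4) from $n=p$ as in the proof of (2.8). The boundary term converges to $\int\phi(0)\,dm_0$ by (2.6). We then use (3.11) with $X=\nabla\phi$. The last assertions follow from $|\nabla\Phi(u)|\le e/\varepsilon$, (2.7), and compactness in $BV$. ∎

**Lemma 3.6 (Comparison).** *Suppose $m_0$ is supported in a finite disjoint union of embedded closed balls and smooth closed embedded hypersurfaces $\Gamma^i_0$. Suppose the mean curvature flows $\Gamma^i_t$ remain smooth and disjoint from each other and from the balls on $[0,T]$. Then the following hold for almost every $t\le T$.*

(i) *The measure $m_t$ is supported in the balls and the $\Gamma^i_t$. A ball of radius $r$ carries no mass if $t>r^2$.*

(ii) *If $m_0\le\sigma\mathcal H^{d-1}$ on $\Gamma^i_0$, then $m_t\le\sigma\mathcal H^{d-1}$ on $\Gamma^i_t$.*

*Proof.* Let $\mathsf r$ be the signed distance to $\Gamma^i_t$, and let $\mathbf n=\nabla\mathsf r$. We have $\mathsf r_t-\Delta\mathsf r=O(|\mathsf r|)$ and $|A:\nabla^2\mathsf r|\lesssim1-\mathbf n\cdot A\mathbf n$. Thus, near $\Gamma^i_t$, the function $\phi=\mathsf r^2$ satisfies
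$$
\phi_t-(I-A):\nabla^2\phi\le C\phi-(1-\mathbf n\cdot A\mathbf n).
$$
Near a ball, take $\phi$ to be the fourth power of the distance to it, which is convex. Extend $\phi$ positively elsewhere. Then (3.12) and Gronwall's inequality give $\int\phi\,dm_t=0$, and also $A=\mathbf n\otimes\mathbf n$ on $\Gamma^i_t$.

For a ball centered at the origin, test (3.12) with $(|x|^2+2(d-1)t-r^2)_+^4$, cut off outside the ball where there is no mass. This proves (i).

On $\Gamma^i_t$, the vector $\mathbf H$ is normal. Tangential fields in (3.11) show that $m_t$ has constant density on each component. Normal fields show that $\mathbf H$ is the mean curvature vector. Now apply (3.12) with $\phi$ equal to a function of $t$ alone near that component. It shows that the density does not increase, which proves (ii). ∎

The lemma can be restarted at almost every time.

**Theorem 3.7 (Iteration complexity).** *Let the data $u^0=u^0_\varepsilon$ satisfy Assumption 2.1 and one of the following conditions as $\varepsilon\to0$.*

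(a) *We have $d=2$, $u^0\to u_\Gamma$ in $L^1$, and $E(u^0)\to\sigma\mathcal H^1(\Gamma)$. Here $u_\Gamma$ takes the values $\pm1$, and its jump set $\Gamma$ is a finite union of disjoint smooth embedded closed curves.*

(b) *We have $d\ge2$, and the energy of $u^0$ outside a fixed finite union of disjoint embedded closed balls tends to zero.*

*Then, for every $k$ and all sufficiently small $\varepsilon$, the scheme (2.1) produces an iterate with*
$$
\|\mu(u^n)\|_{L^\infty}+\|v^n\|_{L^\infty}+|E(u^n)-E_*|\le\varepsilon^k,\qquad n\le C\varepsilon^{-1}\log^{27}(1/\varepsilon).
$$
*In case (a), $E_*$ is the energy of a lamellar state obtained as a long-time limit of the curve shortening flow of $\Gamma$. In case (b), $E_*=0$.*

*Proof.* We verify the hypothesis of Theorem 3.4 at a time bounded independently of $\varepsilon$. It suffices to do so along a subsequence of any given sequence $\varepsilon\to0$, with a bound independent of the subsequence. We therefore use Lemma 3.5.

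In case (b), Lemma 3.6 gives $m_t=0$ for almost every $t>1$. Hence $\bar u$ is constant for $t\ge1$, and we take $u_*=\bar u$ and $T=1$.

In case (a), lower semicontinuity of the energy gives $m_0=\sigma\mathcal H^1|_\Gamma$. By Grayson's theorem [12], each curve either shrinks to a point in finite time, or exists for all time with curvature tending uniformly to zero. On a flat torus, the distance between two curves does not decrease. So along a sequence of times the surviving curves converge to distinct parallel closed geodesics, each covered once. These bound a lamellar state $u_*$, which is constant if no curve survives.

Apply Lemma 3.6 between the extinction times. Just before a curve disappears, enclose it in a small disc that the other curves do not meet until its mass has vanished. We obtain $m_t\le\sigma\mathcal H^1|_{\Gamma_t}$ after the last extinction. By continuity in time, $\bar u(t)$ is the phase function of $\Gamma_t$. Choose $T\ge1$, depending only on $\Gamma$ and $\delta_1$, such that
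$$
m_t(\Omega)\le E_*+\delta_1/2,\qquad\|\bar u(t)-u_*\|_{L^1}\le\delta_1/2
$$
for almost every $t\in(T,T+1)$.

In both cases, the time integral of the kinetic energy $\|z\|^2/2s$ is $O(s\rho^2)$. By Theorem 2.6 and averaging over $(T,T+1)$, some $t_m\le T+2$ satisfies the hypothesis of Theorem 3.4. Since $m\le(T+2)/h$, the result follows. ∎

**Remark 3.8.** In case (b), no regularity or multiplicity condition is imposed on the interface inside the balls. In either case, the amplitude and slope bounds in Assumption 2.1 are those of a layer of width $\varepsilon$. For example, case (a) includes $u^0=J[q(\mathsf r/\varepsilon)]$, where $\mathsf r$ is a smoothly truncated signed distance to $\Gamma$.

## 4. Comparison with gradient flows

The following elementary bounds show what Theorem 3.7 gains and how far it is from optimal. Part (ii) is in the spirit of the slow-motion estimates in [9].

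**Proposition 4.1 (Lower bounds).** *Let $w^0,\dots,w^n\in H^1(\Omega)$ satisfy $E(w^i)\le M$ and $\|w^n-w^0\|_{L^1}\ge\delta>0$. For small $\varepsilon$, the following hold with $c=c(M,\delta)>0$.*

(i) *If $E(\frac12(w^i+w^{i+1}))\le M$ for all $i<n$, then $n\ge c\,\varepsilon^{-1}$.*

(ii) *If $\sum_i\|w^{i+1}-w^i\|^2\le M$, then $n\ge c\,\varepsilon^{-2}$.*

*Proof.* We have $\|w^i-\operatorname{sgn}w^i\|_{L^1}\lesssim\sqrt\varepsilon$. For part (i), the pointwise inequality
$$
|\operatorname{sgn}a-\operatorname{sgn}a'|\lesssim W(a)+W(a')+W\big(\tfrac12(a+a')\big)
$$
gives $\delta\lesssim\varepsilon n+\sqrt\varepsilon$.

For part (ii), truncate the sequence to $[-1,1]$ and argue as for (2.7). This gives
$$
\delta\lesssim\sqrt\varepsilon+\varepsilon\sum_i\big(\|w^{i+1}-w^i\|+\|w^{i+1}-w^i\|^2\big)\lesssim\sqrt\varepsilon+\varepsilon\sqrt n .\qquad∎
$$

Part (ii) covers every scheme with the sufficient decrease property
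$$
E(w^{i+1})+c\|w^{i+1}-w^i\|^2\le E(w^i).
$$
By [9, Lemma 3.2], this includes convex splitting with any time step. Part (i) places no restriction on how a step is computed. It applies to (2.1) by Theorem 2.6.

**Remark 4.2.** In case (a), if $\Gamma$ is not straight, every method must move a fixed distance. Indeed, suppose $d=2$, the energies are bounded, and $\varepsilon\int\mu^2dx\to0$. By [21], the energy measures converge along a subsequence to $\sigma$ times a stationary integral varifold. By [3], its support is locally a finite union of segments, so it cannot contain $\Gamma$. Such functions therefore stay at a positive $L^1$ distance from $u_\Gamma$. For this problem, the exponent of $\varepsilon$ in Theorem 3.7 is thus optimal in class (i), while the schemes in class (ii) need at least $c\,\varepsilon^{-2}$ iterations.

## 5. Conclusion

We proved that an explicit, filtered and velocity-limited second-order flow scheme meets the usual residual criterion for the GL energy in $\varepsilon^{-1}$ iterations, up to logarithmic factors. The result covers admissible well-prepared data with any smooth interface in two dimensions, and admissible data concentrated in disjoint balls in every dimension. Its main ingredients are balance laws with errors controlled by the dissipation and an energy–dissipation inequality that is uniform in $\varepsilon$.

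Open questions include the same count for arbitrary data of bounded energy, a practical power of the logarithm, and an analogue for the conserved Swift–Hohenberg model.

## Appendix A. Proof of Lemma 2.2

The argument is an approximate maximum principle; compare [17]. Put
$$
a=\gamma+\rho,\qquad\alpha=s/a,\qquad y^n=u^n+(a^{-1}-1)z^n .
$$
The scheme can be written as
$$
z^{n+1}=(1-a)z^n+\rho K\operatorname{cl}(Kz^n)-sg^n,\qquad y^{n+1}-y^n=\alpha\Big(\frac\rho sK\operatorname{cl}(Kz^n)-g^n\Big).
$$
Assume inductively that $|u^i|\le A_0+1$ and $|Du^i|\le A_1+1$ for $i\le n$, with $A_0,A_1$ chosen below. Then $\|g^i\|_\infty\lesssim\Lambda$. The first equation gives the asserted bounds on $z^i$ and its increments up to index $n+1$.

Consequently $\|y^i-u^i\|_\infty\lesssim\lambda^{-6}$ for $i\le n+1$. For $i\le n$ we have $\|D^2(y^{i+1}-u^i)\|_\infty\lesssim\lambda^{-2}$ and $Jf(Ju^i)=f(y^i)+O(1/\Lambda)$. For small $\varepsilon$, it follows that
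$$
(I-\alpha D^2)y^{i+1}=y^i-\alpha f(y^i)+\alpha r^i,\qquad\|r^i\|_\infty\le C_K+1,
$$
where $C_K$ is the $L^\infty$ operator bound of $K$. Choose $A_0\ge M$ with $f(A_0)\ge C_K+1$. The map $y\mapsto y-\alpha f(y)$ is increasing on $[-A_0,A_0]$, so the maximum principle gives $|y^{i+1}|\le A_0$.

Let $\mathcal R=(I+\alpha(I-D^2))^{-1}$. Then $y^{i+1}=\mathcal R\big(y^i+\alpha(y^{i+1}-f(y^i)+r^i)\big)$. The power $\mathcal R^l$ is the average of $e^{-t(I-D^2)}$ against a gamma density, and these densities sum over $l\ge1$ to $1/\alpha$. Hence
$$
\alpha\sum_{l\ge1}\|D\mathcal R^l\|_{L^\infty\to L^\infty}\le C\int_0^\infty t^{-1/2}e^{-t}dt .
$$
Duhamel's formula gives $|Dy^{n+1}|\le A_1$, with $A_1$ depending only on $M$, $A_0$, $C_K$ and $d$. Finally, $u^{n+1}-y^{n+1}$ and its $D$-derivative are $o(1)$. This closes the induction. ∎

## Appendix B. Proof of Lemma 2.3

Let $\Pi$ have symbol $j(\kappa/\Lambda_0)$, where $\Lambda_0$ is a large constant. The function $\Pi\mathbf w$ is holomorphic on the strip $|\operatorname{Im}x|\le\varepsilon/\Lambda_0$, with a bound independent of $\Lambda_0$. The kernel of $(I-\Pi)(D^2)^{-1}$ has $L^1$ norm $O(\Lambda_0^{-2})$. Therefore
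$$
\mathbf v\longmapsto\Pi\mathbf w+(I-\Pi)(D^2)^{-1}J_0\mathsf F(J_0\mathbf v)
$$
is a contraction on a fixed ball of bounded holomorphic functions on this strip. Its fixed point satisfies
$$
\|\mathbf w-\mathbf v\|\le C\Lambda_0^{-2}\|\mathbf w-\mathbf v\|+C\|r\|_{H^{-1}},
$$
and the first term on the right can be absorbed. Truncating the Fourier series of $\mathbf v$ at frequency $\Lambda/20$ changes it by $O(\varepsilon^{-d}e^{-c\Lambda})=O(\varepsilon^\infty)$. The truncation is the required $\tilde{\mathbf w}$. ∎

## Appendix C. Proof of Lemma 2.4

Let $\check u^i$, $|i-n|\le p$, solve (2.1) with the term $\rho KF$ omitted, starting from $(u^{n-p},z^{n-p})$. Since $p\rho+p^2s\Lambda^2\to0$, this sequence is uniformly bounded and its increments are $O(\rho)$ in $L^\infty$. The discrete Gronwall inequality gives
$$
\|u^i-\check u^i\|_1\lesssim p\rho\sum_{|l|\le p}\|F^{n+l}\|_1 .
$$
On bounded sequences, $\mathcal N^n$ is $O(p)$-Lipschitz in $L^1$. It therefore suffices to show that the defect of $\check u$ is $O(\varepsilon^\infty)$ pointwise.

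Let $\mathsf a_l$ be the largest $L^\infty$ norm of an $l$th forward difference of $\check u$ on the stencil. Since $f$ is cubic, the equation and the discrete Leibniz rule give
$$
\mathsf a_{l+2}\lesssim\rho\,\mathsf a_{l+1}+s\Lambda^2\mathsf a_l+s\sum_{l_1+l_2+l_3=l}\frac{l!}{l_1!\,l_2!\,l_3!}\,\mathsf a_{l_1}\mathsf a_{l_2}\mathsf a_{l_3}.
$$
The sum has $(l+1)(l+2)/2$ terms, and $s\Lambda^2\le\rho^2$. By induction, $\mathsf a_l\le C\,l!\,(C\rho)^l$.

Newton's formula now shows that the polynomial $\mathsf U$ interpolating $J\check u^{n+i}$ at the points $i=-p,\dots,p$ is uniformly bounded on a complex disc of radius $c/\rho$. The defect is the error, at the origin, in the derivative of the interpolant of $W\circ\mathsf U$. By Hermite's integral formula, it is at most
$$
C(p!)^2(C\rho)^{2p+1}\le C(Cp\rho)^{2p}=O(\varepsilon^\infty).\qquad∎
$$
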